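\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\ev}[1]{\llbracket #1\rrbracket}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\side}{\mathrm{side}}

\title{The Logic of Coherent State Space Models\\ of Unawareness Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fritz and Lederman represent unawareness by partitions of a standard state space. To make awareness closed under the epistemic operators, they impose \emph{coherence}: states which an agent cannot tell apart must be related by a symmetry of the model which preserves everything she is aware of. We prove that the quantifier-free logic of coherent models is undecidable, already for one agent, no knowledge operator, and awareness nested to depth two. The logic is recursively enumerable, but under the usual rules it has no axiomatization in finitely many proposition letters. The logic of finite coherent models is not recursively enumerable, and it is undecidable whether a finite partitional model has a coherent refinement. The bound on depth is sharp: for finitely many agents and formulas without nested awareness, validity is decidable, and adding one closure schema to Fritz and Lederman's calculus gives completeness. The negative results also hold for the logic of the existence operator in Stalnaker's and Fritz's models of propositional contingentism.
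\end{abstract}

\section{Introduction}

Fritz and Lederman \cite{FL} (``FL'' below) argue, against Dekel, Lipman and Rustichini \cite{DLR} (``DLR''), that unawareness can be represented on an ordinary state space. Part of their case is that the resulting models are easy to reason about. In a \emph{partitional model}, an agent has at each state a partition of the state space, and she is aware of the unions of its cells. FL show that the logic of these models has a short axiomatization and is decidable.

A bare partitional model, however, allows an agent to conceive of an event while being unable to conceive of anyone's knowing it, or of anyone's being aware of it. Awareness generated by primitive propositions rules this out (see, e.g., \cite{HR}), and one will want to rule it out wherever agents reason about one another. For this purpose FL turn to \emph{coherent} models, in which an agent's failure to distinguish two states is always witnessed by an automorphism of the whole model. They observe that coherence validates the two closure principles. They do not determine what else it validates, or whether the logic remains decidable.

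This paper shows that coherence costs both decidability and finite axiomatizability. Section~2 presents the models and isolates the source of the difficulty, a lemma by which one failure to draw a distinction forces further ones. Section~3 uses the lemma to build tilings of the plane out of a single agent's unawareness. Undecidability follows for every class of coherent models which includes certain finite ones. Section~4 shows that no finite list of further axiom schemas captures coherence, and that no algorithm tells a modeler whether her finite model can be made coherent by splitting states. Section~5 shows where tractability survives. As long as no awareness operator occurs inside another, closure under knowledge is all that coherence adds, and validity is decidable. So the boundary lies exactly at awareness of awareness. Section~6 concludes.

The closest earlier work is in modal metaphysics. The symmetry condition goes back to Stalnaker \cite{Stalnaker} and was put in terms of equivalence relations by Fritz \cite{FritzPC}. There the partition at a world specifies which propositions exist at that world. Fritz \cite{FritzLPC} proves that the logic of these structures with \emph{propositional quantifiers} is recursively isomorphic to second-order logic. For the quantifier-free language with an existence operator, he proves that one natural axiomatization is incomplete. Our results show that this quantifier-free logic is undecidable, and that every sound extension of that axiomatization by finitely many schemas is still incomplete. The undecidability result of Halpern and R\^ego \cite{HR} for knowledge of unawareness also concerns a language with quantifiers. Holliday \cite{Holliday} proves a general representation theorem for awareness of events in partial-state spaces, where coherence is not imposed.\footnote{Reduction from tiling is a standard method in modal logic; see \cite{GKWZ}, and \cite{Knudstorp} for a recent application. The route from tilings to undecidable representability of finite structures, and from there to the failure of finite axiomatizability, follows the pattern of Hirsch and Hodkinson's work on relation algebras \cite{HH}.}

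\section{Coherent Models}

\subsection{Partitional Models}

Fix a finite nonempty set $I$ of agents. The language $L_I$ is built from proposition letters and $\top$ with $\neg$, $\wedge$ and operators $K_i$ and $A_i$ for $i\in I$. We abbreviate $\neg A_i$ by $U_i$. The \emph{depth} of a formula is the greatest number of awareness operators nested in it. Knowledge operators do not count toward depth.

A \emph{partitional model}, or simply a \emph{model}, is a tuple $\langle\Omega,R^i,\approx^i\rangle_{i\in I}$. Each $R^i$ is a reflexive and transitive relation on the set $\Omega$, and each $\approx^i$ assigns to every state $x$ an equivalence relation $\approx^i_x$ on $\Omega$, whose classes we call \emph{cells}. For an event $E\subseteq\Omega$, let
\begin{align*}
k^i(E)&=\{x: y\in E\text{ whenever }xR^iy\},\\
a^i(E)&=\{x: E\text{ is a union of cells of }\approx^i_x\}.
\end{align*}
A valuation assigns events to letters. It extends to a map $\ev{\cdot}$ on all formulas, with $K_i$ and $A_i$ interpreted by $k^i$ and $a^i$. A formula is \emph{valid} on a model if it is true at all states under all valuations, and \emph{satisfiable} on it if its negation is not valid. The \emph{logic} of a class of models is the set of formulas valid on all its members.

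FL's calculus \cite[Theorem~4]{FL} consists of classical logic, the axioms and rules of S4 for each $K_i$, the schemas
\[
A_i\top,\qquad A_i\varphi\to A_i\neg\varphi,\qquad (A_i\varphi\wedge A_i\psi)\to A_i(\varphi\wedge\psi),
\]
and the rule which leads from $\varphi\leftrightarrow\psi$ to $A_i\varphi\leftrightarrow A_i\psi$.

\subsection{Coherence}

An \emph{automorphism} of a model is a permutation $g$ of $\Omega$ such that, for all agents and states, $xR^iy$ iff $gx\,R^i\,gy$, and $y\approx^i_xz$ iff $gy\approx^i_{gx}gz$. Let $G^i_x$ be the group of automorphisms $g$ such that $gz\approx^i_xz$ for all $z$.

\begin{definition}
A model is \emph{coherent} if, whenever $y\approx^i_xz$, there is a $g\in G^i_x$ with $gy=z$. It is \emph{centered} if $\{x\}$ is a cell of $\approx^i_x$ for all $x$ and $i$.
\end{definition}

So a model is coherent when all its states cohere in the sense of \cite[section~4.7]{FL}. Say that $g$ \emph{preserves} $E$ if $gE=E$. In a coherent model, $x\in a^i(E)$ iff every member of $G^i_x$ preserves $E$. For any automorphism $g$ we have
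\begin{equation}\label{eq:conj}
gG^i_xg^{-1}=G^i_{gx},\qquad g\,a^i(E)=a^i(gE),\qquad g\,k^i(E)=k^i(gE).
\end{equation}
Hence FL's two closure principles are valid on coherent models:
\begin{itemize}
\item[] A-4: $A_i\varphi\to A_iA_j\varphi$
\item[] AK-4: $A_i\varphi\to A_iK_j\varphi$
\end{itemize}

We will construct coherent models from group actions.

\begin{lem}\label{lem:orbit}
Let a group $W$ act on $\Omega$, preserving reflexive and transitive relations $R^i$. Let subgroups $W^i_x$ be given with $W^i_{gx}=gW^i_xg^{-1}$ for all $g\in W$, and take the cells of $\approx^i_x$ to be the orbits of $W^i_x$. The resulting model is coherent. It is centered if each $W^i_x$ fixes $x$.
\end{lem}

\begin{proof}
Each $g\in W$ maps the orbits of $W^i_x$ onto those of $W^i_{gx}$, and so acts as an automorphism. The members of $W^i_x$ therefore act as members of $G^i_x$. Both claims follow.
\end{proof}

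Until section~5, one agent will be enough, and knowledge will hardly matter. Fix an agent and drop her index. Let $L_A$ be the fragment of $L_I$ whose only non-Boolean operator is her $A$. It can be interpreted on \emph{frames} $\langle\Omega,\approx\rangle$. We regard a frame as a model by taking every $R^i$, and every $\approx^i_x$ of every other agent, to be the identity. Conversely, if we delete everything but $\langle\Omega,\approx\rangle$ from a coherent model, a coherent frame remains. So coherent frames and coherent models satisfy the same formulas of $L_A$.

The centered coherent frames are Fritz's coherent equivalence systems \cite{FritzPC}. The quantifier-free language of \cite{FritzLPC} is $L_A$ together with an operator $\Box$ for truth at all states, where $A$ is read as the existence operator.

\subsection{A Transfer Lemma}

If $U\varphi$ is true at $x$, then some cell of $\approx_x$ contains states which disagree on $\varphi$. The language gives us no direct way of saying that the cell of a \emph{given} state does so. But this is what one needs in order to take one step after another through a model. Coherence supplies it indirectly.

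Say that $x$ \emph{splits $E$ at $z$} if the $\approx_x$-cell of $z$ meets both $E$ and its complement.

\begin{lem}\label{lem:transfer}
In a coherent frame, suppose that $x\in a(a(E))$, $y\in a(E)$ and $x\approx_yx'$. Then $x$ and $x'$ split $E$ at the same states.
\end{lem}

\begin{proof}
Choose $g\in G_y$ with $gx=x'$. As $g$ preserves $E$, it preserves $a(a(E))$ by \eqref{eq:conj}. So $x'\in a(a(E))$, and by symmetry it suffices to prove one direction.

Suppose $x$ splits $E$ at $z$. Choose $s\in G_x$ such that exactly one of $z$ and $sz$ is in $E$. Since $s$ preserves $a(E)$, we have $sy\in a(E)$. Hence $sg^{-1}s^{-1}$, which belongs to $G_{sy}$, preserves $E$. Now
\[
gsg^{-1}=g\,(sg^{-1}s^{-1})\,s .
\]
So $gsg^{-1}z\in E$ iff $sz\in E$. Since $gsg^{-1}\in G_{x'}$, the state $x'$ splits $E$ at $z$.
\end{proof}

Suppose that, in this situation, $x$ splits $E$ at $z_0$. Then there is a $z_1\approx_xz_0$ on the other side of $E$. As $x$ splits $E$ at $z_1$, so does $x'$, and there is a $z_2\approx_{x'}z_1$ on the first side again. We can go on indefinitely, using $x$ and $x'$ in turn.

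\section{Undecidability}

\begin{thm}\label{thm:undec}
Let $\mathtt C$ be a class of coherent models which contains all finite centered coherent frames. It is undecidable whether a formula of $L_A$ of depth at most two is valid on $\mathtt C$.
\end{thm}

In a frame, knowledge is partitional, and every agent knows what she is aware of. So the theorem still applies if these familiar assumptions are added to coherence.

\begin{thm}\label{thm:re}
The logic of all coherent models is recursively enumerable, and many-one complete among recursively enumerable sets. The logic of the finite coherent models is not recursively enumerable. In particular, the former lacks the finite model property. All of this holds for both $L_I$ and $L_A$, with or without $\Box$, and with or without the restriction to centered models.
\end{thm}

The proofs occupy sections~3.1--3.4.

\subsection{Tiles}

A \emph{tile} is a quadruple of colors, called its right, top, left and bottom colors. A finite nonempty set $T$ of tiles \emph{tiles the plane} if there is a map $\tau:\Z^2\to T$ such that, for all $m$ and $n$, the right color of $\tau(m,n)$ is the left color of $\tau(m+1,n)$, and the top color of $\tau(m,n)$ is the bottom color of $\tau(m,n+1)$. It does so \emph{periodically} if $\tau$ can be chosen periodic in each coordinate. By K\"onig's lemma, a tiling of $\mathbb N^2$ yields a tiling of the plane. We use two classical results (see also \cite{BGG}).
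\begin{itemize}
\item[] Berger \cite{Berger}: The set of $T$ which do not tile the plane is many-one complete among recursively enumerable sets.
\item[] Gurevich and Koryakov \cite{GK}: No decidable set contains every $T$ which does not tile the plane and no $T$ which tiles it periodically.
\end{itemize}

Fix $T$. A \emph{label} is a triple $\lambda=(t,\varepsilon,\eta)\in T\times\{0,1\}^2$. We call $\varepsilon$ and $\eta$ its first and second \emph{parity}. Let $\side_1(\lambda)$ and $\side_3(\lambda)$ be the right and left colors of $t$ if $\varepsilon=0$, and its left and right colors if $\varepsilon=1$. Likewise, let $\side_2(\lambda)$ and $\side_4(\lambda)$ be its top and bottom colors if $\eta=0$, and its bottom and top colors if $\eta=1$. For $r\in\{1,2,3,4\}$, define an equivalence relation on labels:
\begin{itemize}
\item[] For odd $r$: $\lambda\equiv_r\lambda'$ iff they agree on $\side_r$ and on the second parity.
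\item[] For even $r$: $\lambda\equiv_r\lambda'$ iff they agree on $\side_r$ and on the first parity.
\end{itemize}

We use a letter $p_\lambda$ for each label, and further letters $q,u_1,u_2,w_1,\dots,w_4$. A state \emph{has label} $\lambda$ if $p_\lambda$ is true there and every other $p_{\lambda'}$ is false. For a set $S$ of labels, let $\langle S\rangle$ be a Boolean formula true at exactly the states with a label in $S$. Let $\beta$ be $\langle S\rangle$ for the set $S$ of labels whose two parities are equal; one may think of $\beta$ as marking the black squares of a checkerboard. Let $q_r$ be $q$ for odd $r$ and $\neg q$ for even $r$. Reading $r\pm1$ modulo 4, define:
\begin{align*}
\delta_r&=w_r\wedge q_r\wedge\textstyle\bigwedge\{A\langle S\rangle: S\text{ is a class of }\equiv_r\}\\
\mu_r&=\delta_r\wedge A\delta_{r-1}\wedge A\delta_{r+1}\wedge U\beta\wedge AA\beta\\
\gamma_1&=u_1\wedge A\beta\wedge AAq\wedge A(\mu_1\vee\mu_2)\wedge A(\mu_3\vee\mu_4)\wedge U\mu_1\\
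\gamma_2&=u_2\wedge A\beta\wedge A(\mu_2\vee\mu_3)\\
\varphi_T&=Aq\wedge A(\gamma_1\vee\gamma_2)\wedge U\gamma_1
\end{align*}

\subsection{From Models to Tilings}

\begin{lem}\label{lem:sound}
If $\varphi_T$ is satisfiable on a coherent frame, then $T$ tiles the plane.
\end{lem}

\begin{proof}
Observe that if $A(\psi\vee\chi)\wedge U\psi$ is true at $x$, then there are states $y\approx_xy'$ with $\psi$ true at $y$ and $\chi$ true at $y'$.

Let $\varphi_T$ be true at $\alpha$. By the observation, there are $y_1\approx_\alpha y_2$ satisfying $\gamma_1$ and $\gamma_2$, and $x_1\approx_{y_1}x_2$ satisfying $\mu_1$ and $\mu_2$. Since $Aq$ is true at $\alpha$ and $AAq$ at $y_1$, Lemma~\ref{lem:transfer} shows that $y_1$ and $y_2$ split $\ev q$ at the same states. As $q$ is true at $x_1$ and false at $x_2$, we can continue to a chain
\[
x_1\approx_{y_1}x_2\approx_{y_2}x_3\approx_{y_1}x_4
\]
with $q$ true at $x_3$ and false at $x_4$. By $A(\mu_2\vee\mu_3)$ at $y_2$, the state $x_3$ satisfies $\mu_2$ or $\mu_3$. Since it satisfies $q$, it satisfies $\mu_3$. In the same way, $x_4$ satisfies $\mu_4$.

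Each $x_r$ satisfies $AA\beta$, and $y_1$ and $y_2$ satisfy $A\beta$. Applying Lemma~\ref{lem:transfer} to the three links of the chain, we find that $x_1,\dots,x_4$ all split $\ev\beta$ at the same states. Let $Z$ be the set of labeled states at which they do. It is nonempty, since $U\beta$ is true at $x_1$.

For any $z\in Z$ and any $r$, there is an $s\in G_{x_r}$ such that $z$ and $sz$ disagree on $\beta$. By $\delta_r$, the state $sz$ has a label which is $\equiv_r$-equivalent to that of $z$. So $sz\in Z$, and the step from $z$ to $sz$ changes exactly one parity: the first if $r$ is odd, the second if $r$ is even. In particular, $Z$ contains a state $z$ with parities $(0,0)$. Fix it. By repeating such steps we obtain automorphisms $g_m$ and $f_n$, for $m,n\in\mathbb N$, such that $g_0$ and $f_0$ are the identity and:
\begin{itemize}
\item[] $g_{m+1}g_m^{-1}$ is in $G_{x_1}$ for even $m$ and in $G_{x_3}$ for odd $m$, and $g_mz$ has parities $(m\bmod 2,\,0)$;
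\item[] $f_{n+1}f_n^{-1}$ is in $G_{x_2}$ for even $n$ and in $G_{x_4}$ for odd $n$, and $f_nz$ has parities $(0,\,n\bmod 2)$.
\end{itemize}

Put $z_{m,n}=g_mf_nz$. Then $z_{m,n}\approx_{x_r}z_{m+1,n}$, where $r=1$ for even $m$ and $r=3$ for odd $m$. Also $z_{m,n}\approx_{g_mx_r}z_{m,n+1}$, where $r=2$ for even $n$ and $r=4$ for odd $n$. In the second case $g_mx_r$ satisfies $\delta_r$. For $x_1$ and $x_3$ satisfy $A\delta_2\wedge A\delta_4$, and so $g_m$ preserves $\ev{\delta_2}$ and $\ev{\delta_4}$.

It follows that every $z_{m,n}$ has a label, and that in both cases the two labels are $\equiv_r$-equivalent. The second parity of $z_{m,n}$ is therefore that of $z_{0,n}$, and its first parity is that of $z_{m,0}$. So its parities are $(m,n)$ modulo 2. Let $\tau(m,n)$ be its tile. For even $m$, agreement on $\side_1$ says that the right color of $\tau(m,n)$ is the left color of $\tau(m+1,n)$. For odd $m$, agreement on $\side_3$ says the same. The vertical direction is analogous. So $\tau$ tiles $\mathbb N^2$.
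\end{proof}

\subsection{From Tilings to Models}\label{sec:grid}

For the converse, we use the symmetries of a square grid as states. Let the \emph{grid} be $\Z^2$, or $(\Z/N\Z)^2$ for some even $N\geq4$, and call its elements \emph{squares}. Let $W$ be the group generated by the translations, the sign changes of a coordinate, and the exchange of the two coordinates. Consider the following subgroups of $W$.
\begin{itemize}
\item[] \emph{Walls}: for odd $c$, the group $V_c$ generated by $(m,n)\mapsto(c-m,n)$, and the group $H_c$ generated by $(m,n)\mapsto(m,c-n)$.
\item[] \emph{Diagonals}: for any $c$, the group $D^+_c$ generated by $(m,n)\mapsto(n-c,m+c)$, and the group $D^-_c$ generated by $(m,n)\mapsto(c-n,c-m)$.
\item[] \emph{Crosses}: for any $c$ and $d$, the four-element group $X_{c,d}$ generated by $(m,n)\mapsto(2c-m,n)$ and $(m,n)\mapsto(m,2d-n)$.
\end{itemize}
Each of the three families is closed under conjugation by $W$. Write $Y_1,Y_2,Y_3,Y_4$ for $V_1,H_1,V_{-1},H_{-1}$, the four walls around the origin.

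Call an assignment of labels to the squares \emph{admissible} if
\begin{itemize}
\item[(a)] for each $r$, any two squares exchanged by $Y_r$ have $\equiv_r$-equivalent labels, and
\item[(b)] either all squares have the same parities, or each square $(m,n)$ has parities $(m,n)$ modulo 2.
\end{itemize}
In the second case of (b), call the labeling \emph{alternating}.

A family of admissible labelings determines a frame as follows. The states are the walls, diagonals and crosses, together with one copy of the grid for each labeling. $W$ acts on the subgroups by conjugation and on each copy of the grid in the given way. Let $W_x$ be trivial if $x$ is a square, and let $W_x=x$ if $x$ is a subgroup. By Lemma~\ref{lem:orbit}, this gives a centered coherent frame. In its \emph{intended valuation}, $p_\lambda$ is true at the squares labeled $\lambda$, $q$ at the walls $V_c$, $w_r$ at $Y_r$, $u_1$ at $D^+_0$, and $u_2$ at $D^-_0$. These letters are false everywhere else.

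\begin{lem}\label{lem:grid}
If one of the labelings is alternating, then $\varphi_T$ is true at $X_{0,0}$ under the intended valuation.
\end{lem}

\begin{proof}
By (a), $\ev{\delta_r}=\{Y_r\}$. The generator of a wall changes $m+n$ modulo 2, and diagonals and crosses do not. So by (b), $A\beta$ fails exactly at the walls. Diagonals exchange the walls $V_c$ with the walls $H_c$, while walls and crosses preserve each of these two kinds. So $Aq$ fails exactly at the diagonals. Thus $\ev{A\beta}$ and $\ev{Aq}$ are preserved by all of $W$, and $AA\beta$ and $AAq$ are true everywhere.

Since $Y_r$ commutes with $Y_{r-1}$ and $Y_{r+1}$, we get $\ev{\mu_r}=\{Y_r\}$. The diagonal $D^+_0$ exchanges $Y_1$ with $Y_2$ and $Y_3$ with $Y_4$, while $D^-_0$ exchanges $Y_2$ with $Y_3$. So $\ev{\gamma_1}=\{D^+_0\}$ and $\ev{\gamma_2}=\{D^-_0\}$. These two distinct diagonals form an orbit of $X_{0,0}$, which therefore satisfies $\varphi_T$.
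\end{proof}

\begin{lem}\label{lem:complete}
If $T$ tiles the plane, then $\Z^2$ has an alternating admissible labeling, and $\varphi_T$ is satisfiable on a centered coherent frame. If $T$ tiles the plane periodically, this frame can be taken to be finite.
\end{lem}

\begin{proof}
Let $\tau$ be a tiling. Put $\kappa(m)=-m$ for even $m$ and $\kappa(m)=m$ for odd $m$. Give $(m,n)$ the tile $\tau(\kappa(m),\kappa(n))$ and the parities $(m,n)$ modulo 2. For even $m$,
\[
\kappa(1-m)=\kappa(m)+1\qquad\text{and}\qquad\kappa(-1-m)=\kappa(m)-1.
\]
So $Y_1$ pairs a square of first parity 0 with a square carrying its right neighbor in $\tau$, and $Y_3$ pairs it with one carrying its left neighbor. This gives (a) for $r=1,3$. The same calculation in the second coordinate gives it for $r=2,4$. If $\tau$ is periodic, the labeling is well defined modulo any even $N\geq4$ which is a multiple of both periods. Now apply Lemma~\ref{lem:grid} to this one labeling.
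\end{proof}

\subsection{Awareness of Awareness}

The formula $\varphi_T$ has depth four. The usual way to lower depth is to name subformulas by letters and to say that the definitions hold everywhere. $L_A$ cannot say that something holds everywhere. But we can force the definitions to hold on a set of states which is itself a coherent frame.

\begin{lem}\label{lem:depth}
From any $\varphi\in L_A$ one can compute a $\varphi^*\in L_A$ of depth two such that:
\begin{itemize}
\item[(i)] If $\varphi^*$ is satisfiable on some coherent frame, then so is $\varphi$.
\item[(ii)] If $\varphi$ is satisfiable on some finite centered coherent frame, then so is $\varphi^*$.
\end{itemize}
\end{lem}

\begin{proof}
Take a new letter $e$, and a letter $p_\psi$ for each subformula $\psi$ of $\varphi$. Here $p_\psi$ is $\psi$ if $\psi$ is a letter, and is new otherwise. Let $\theta_0$ be the conjunction of the definitions
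\[
p_\top,\qquad p_{\neg\psi}\leftrightarrow\neg p_\psi,\qquad p_{\psi\wedge\chi}\leftrightarrow(p_\psi\wedge p_\chi),\qquad p_{A\psi}\leftrightarrow Ap_\psi
\]
for the subformulas of these four forms. With $\psi$ ranging over the subformulas of $\varphi$, put
\begin{align*}
\theta&=\theta_0\wedge Ae\wedge\textstyle\bigwedge_\psi\big((e\to A(\neg e\wedge p_\psi))\wedge(\neg e\to A(e\wedge p_\psi))\big),\\
\varphi^*&=U(e\wedge p_\varphi)\wedge A(e\wedge\neg\theta)\wedge A(\neg e\wedge\neg\theta)\wedge\textstyle\bigwedge_\psi Ap_\psi.
\end{align*}

(i) Let $\varphi^*$ be true at $\alpha$ in a coherent frame. By $U(e\wedge p_\varphi)$ and $Ap_\varphi$, there are a state $x_0$ and a $g\in G_\alpha$ with $e\wedge p_\varphi$ true at $x_0$ and $e$ false at $gx_0$. Let
\[
Z=\{z: e\text{ is true at }z\text{ and false at }gz\}.
\]
Since $g$ preserves $\ev{e\wedge\neg\theta}$ and $\ev{\neg e\wedge\neg\theta}$, the formula $\theta$ is true at both $x$ and $gx$ for every $x\in Z$.

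Let $x\in Z$ and $z\approx_xz'$, so that also $gz\approx_{gx}gz'$. By $Ae$ at $x$ and at $gx$, we have $z\in Z$ iff $z'\in Z$. Hence the members of $G_x$ preserve $Z$. They restrict to automorphisms of the frame obtained by restricting $\approx$ to $Z$, and so that frame is coherent.

Suppose in addition that $p_\psi$ is true at $z$ and false at $z'$. By $A(\neg e\wedge p_\psi)$ at $x$, the letter $e$ is true at $z$. Since $g$ preserves $\ev{p_\psi}$, the letter $p_\psi$ is also true at $gz$ and false at $gz'$. So by $A(e\wedge p_\psi)$ at $gx$, the letter $e$ is false at $gz$. Thus $z$, and with it $z'$, is in $Z$. This shows that restricting to $Z$ does not change the truth value of $Ap_\psi$ at any $x\in Z$. So $\theta_0$ is true throughout the restricted frame. By induction, each $\psi$ agrees there with $p_\psi$, and $\varphi$ is true at $x_0$.

(ii) Let $\varphi$ be true somewhere in a finite centered coherent frame $\langle\Omega,\approx\rangle$ with automorphism group $G$. Let $G\times G$ act on $\{0,1\}\times\Omega$, with one factor acting on each layer. Let $\nu$ exchange $(0,x)$ and $(1,x)$ for all $x$. Let $W$ be the group generated by $G\times G$ and $\nu$, and let $J$ be the conjugacy class of $\nu$ in $W$.

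The new states are the members of $\{0,1\}\times\Omega$ and of $J$, with $W$ acting on $J$ by conjugation. Let $W_{(l,x)}$ be the copy of $G_x$ in the factor acting on layer $l$. For $h\in J$, let $W_h$ be generated by $h$. By \eqref{eq:conj} and Lemma~\ref{lem:orbit}, we obtain a finite centered coherent frame.

Make $e$ true exactly on layer 1, and $p_\psi$ true exactly on $\{0,1\}\times\ev\psi$. Then $Ap_\psi$ is true at $(l,x)$ iff $G_x$ preserves $\ev\psi$, that is, iff $A\psi$ was true at $x$. Moreover, $W_{(l,x)}$ preserves layer $l$ and fixes the other layer pointwise. So $\theta$ is true on both layers. It is false on $J$, where $Ae$ fails. Hence $\ev{e\wedge\neg\theta}=\emptyset$ and $\ev{\neg e\wedge\neg\theta}=J$. It follows that $\varphi^*$ is true at $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
If $T$ does not tile the plane, then $\neg\varphi_T^*$ is valid on $\mathtt C$, by Lemmas~\ref{lem:sound} and~\ref{lem:depth}. If $T$ tiles the plane periodically, then it is not, by Lemmas~\ref{lem:complete} and~\ref{lem:depth}. A decision procedure would contradict the theorem of Gurevich and Koryakov.
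\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:re}]
Use a first-order language with one sort for states, one for maps, and a symbol for applying a map to a state. A single sentence says that the states form a partitional model, that every map acts as an automorphism, and that the maps include the witnesses required for coherence. Centeredness can be added. The state parts of the models of this sentence are exactly the (centered) coherent models. As the truth conditions of formulas are first-order, the logic is recursively enumerable. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, it contains $\neg\varphi_T$ iff $T$ does not tile the plane. So it is many-one complete by Berger's theorem.

The formulas which fail on some finite (centered) coherent model can be enumerated by searching through the finite models. If the remaining formulas could also be enumerated, the logic of these models would be decidable, contrary to Theorem~\ref{thm:undec}.
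\end{proof}

\subsection{DLR's Axioms}

FL call a model with a distinguished state a \emph{partitional DLR model} if, for each agent, the axioms $Up\to(\neg Kp\wedge\neg K\neg Kp)$, $\neg KUp$ and $Up\to UUp$ are true at that state under every valuation. Imposing these axioms does not restore decidability.

\begin{cor}
It is undecidable whether a formula of $L_I$ is true, under all valuations, at the distinguished state of every coherent partitional DLR model.
\end{cor}

\begin{proof}
We show that $\psi\in L_A$ is satisfiable on a coherent frame iff $\neg K\neg\psi$ can be made true at the distinguished state of such a model. The direction from right to left is immediate. For the other, add a new state $\alpha$ to the frame. Make it a singleton cell of every $\approx^i_x$, let each $\approx^i_\alpha$ be the identity, and let $\alpha$ access every state. Automorphisms extend by fixing $\alpha$, so the model is coherent. Formulas of $L_A$ keep their truth values at the old states. DLR's axioms hold at $\alpha$, since $Up$ is always false there and $\alpha$ accesses itself.
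\end{proof}

\section{Refinements and Axioms}

\subsection{Making a Model Coherent}

A finite model may lack symmetries merely because its author has lumped together states whose differences did not concern her. So it is natural to ask whether a given model can be made coherent by splitting its states.

\begin{definition}
A model $M$ is a \emph{refinement} of a model $M'$ if there is a map $\pi$ from the states of $M$ onto those of $M'$ such that the operation $E\mapsto\pi^{-1}(E)$ commutes with every $k^i$ and every $a^i$.
\end{definition}

Pulling a valuation back along $\pi$ preserves truth values, also for formulas containing $\Box$. So whatever is valid on $M$ is valid on $M'$.

\begin{thm}\label{thm:refine}
It is undecidable whether a finite partitional model has a coherent refinement, even for one agent. The same holds for centered coherent refinements.
\end{thm}

We need a way of merging states. Given a frame and a partition $\mathcal P$ of its states into \emph{blocks}, let $\sim_x$ be the least equivalence relation on $\mathcal P$ which relates two blocks whenever some cell of $\approx_x$ meets both. For $\mathcal S\subseteq\mathcal P$, we have $x\in a(\bigcup\mathcal S)$ iff $\mathcal S$ is a union of classes of $\sim_x$. Call $\mathcal P$ \emph{stable} if $\sim_x$ depends only on the block containing $x$. In that case $\langle\mathcal P,\sim\rangle$ is a frame, the \emph{quotient}, and the original frame is a refinement of it.

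Call a state $x$ \emph{fully aware} if $\approx_x$ is the identity. Call a frame \emph{lean} if it is finite and all but at most 24 of its states are fully aware. All that matters about this number is that it is a constant.

\begin{lem}\label{lem:lean}
From $T$ one can compute a tile set $T^+$ which has the same tilings of the plane as $T$, and for which the following holds. If $T$ tiles the plane, then $\varphi_{T^+}$ is satisfiable on a lean frame which has $24+4|T^+|$ states and a centered coherent refinement.
\end{lem}

The frame is a quotient of one of the frames of section~\ref{sec:grid}. The proof, which consists in choosing the partition and checking its stability, is in Appendix~A.

\begin{lem}\label{lem:separate}
Let $\mathtt D$ be a class of lean frames which contains every lean frame with a centered coherent refinement. Suppose that every formula of $L_A$ satisfiable on a member of $\mathtt D$ is satisfiable on some coherent frame. Then membership in $\mathtt D$ is undecidable.
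\end{lem}

\begin{proof}
By Lemmas~\ref{lem:lean} and~\ref{lem:sound}, $T$ tiles the plane iff $\varphi_{T^+}$ is satisfiable on a member of $\mathtt D$ with state set $\{1,\dots,24+4|T^+|\}$. There are finitely many frames on this set, and satisfiability on each is decidable. So a decision procedure for $\mathtt D$ would decide the tiling problem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
Apply Lemma~\ref{lem:separate} to the class of lean frames which have a (centered) coherent refinement.
\end{proof}

\subsection{No Finite Axiomatization}

Undecidability alone would leave room for a finite axiomatization. The next theorem excludes one.

\begin{thm}\label{thm:axioms}
Let $\Lambda$ be the logic of all coherent models, or of all centered coherent models, in $L_I$ or $L_A$, with or without $\Box$. Let $\Sigma\subseteq\Lambda$ be a set of formulas in which only finitely many letters occur. Then there is a finite frame on which all of $\Sigma$ is valid but some member of $\Lambda$ is not.
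\end{thm}

\begin{proof}
Suppose otherwise, and let $n$ be the number of letters in $\Sigma$. Let $\mathtt D$ be the class of lean frames which validate $\Sigma$. By assumption, these are exactly the lean frames which validate $\Lambda$. So $\mathtt D$ satisfies the hypotheses of Lemma~\ref{lem:separate}. We obtain a contradiction by showing that $\mathtt D$ is decidable.

Let $F$ be a lean frame, and $v$ a valuation of the $n$ letters on $F$. Group the fully aware states into blocks according to which of the letters are true at them. Put every other state in a block of its own. This partition is stable, since $\sim_x$ is the identity for each fully aware $x$. Its quotient $F_v$ has at most $24+2^n$ states, and $v$ is the pullback of a valuation on $F_v$. Hence $F$ validates $\Sigma$ iff all of the finitely many frames $F_v$ do.

The frames $F_v$ can be computed from $F$. Up to isomorphism, the frames with at most $24+2^n$ states which validate $\Sigma$ form a finite list, which does not depend on $F$. An algorithm which has this list built in decides $\mathtt D$.
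\end{proof}

Modus ponens, necessitation, replacement of equivalents and uniform substitution all preserve validity on any given model. So with these rules $\Lambda$ has no axiomatization in finitely many letters, and in particular none by finitely many schemas. This covers FL's calculus extended by A-4 and AK-4, as well as every further extension by finitely many schemas. Taking centered models and $L_A$ with $\Box$, we obtain the same conclusion for Fritz's logic of the existence operator.

\section{Unnested Awareness}

We now show that the depth in Theorem~\ref{thm:undec} cannot be lowered. Formulas of depth one may involve several agents, and may have knowledge operators both inside and outside awareness operators, as in $K_1U_2K_3p$.

\begin{thm}\label{thm:flat}
For a formula $\varphi\in L_I$ of depth at most one, the following are equivalent:
\begin{itemize}
\item[(i)] $\varphi$ is derivable in FL's calculus extended by AK-4.
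\item[(ii)] $\varphi$ is valid on all coherent models.
\item[(iii)] $\varphi$ is valid on all finite centered coherent models.
\end{itemize}
It is decidable whether such a formula satisfies these conditions.
\end{thm}

Call a formula \emph{epistemic} if it contains no awareness operator. Call $\langle\Omega,R^i\rangle_{i\in I}$ a \emph{knowledge structure} if the $R^i$ are reflexive and transitive. The logic of knowledge structures is multi-agent S4. It has Craig interpolation: if an implication is a theorem, then some formula in the letters common to its two sides follows from the antecedent and implies the consequent. (This holds for S4 \cite{Gabbay} and passes to fusions \cite{KW}.) The following is the usual derivation of Beth definability from interpolation.

\begin{lem}\label{lem:beth}
Let $\chi_1,\dots,\chi_n,\psi$ be epistemic. Suppose that on every finite knowledge structure, any two valuations which agree on the events $\ev{\chi_1},\dots,\ev{\chi_n}$ also agree on $\ev\psi$. Then $\psi$ is provably equivalent to a formula built from $\chi_1,\dots,\chi_n$ and $\top$ by Boolean connectives and knowledge operators.
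\end{lem}

\begin{proof}
Let $\chi'_m$ and $\psi'$ result from replacing all letters by new, primed copies. Take further new letters $q_1,\dots,q_n$, and put $\xi=\bigwedge_m(q_m\leftrightarrow\chi_m)$ and $\xi'=\bigwedge_m(q_m\leftrightarrow\chi'_m)$. If $\xi\wedge\xi'$ is true throughout a finite knowledge structure, then so is $\psi\to\psi'$. By transitive filtration, the same holds for infinite ones. Write $\mathsf E\zeta$ for $\bigwedge_iK_i\zeta$. Considering point-generated submodels of the canonical model, we conclude that for some $l$,
\[
(\mathsf E^l\xi\wedge\psi)\to(\mathsf E^l\xi'\to\psi')
\]
is a theorem. Let $\rho(q_1,\dots,q_n)$ be an interpolant. Substitute $\chi_m$ for $q_m$ and remove the primes. This turns $\xi$ and $\xi'$ into tautologies, so $\psi\leftrightarrow\rho(\chi_1,\dots,\chi_n)$ is a theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
The extended calculus is sound on coherent models, so (i) implies (ii). Clearly (ii) implies (iii). Suppose that $\varphi$ is not derivable. Let $\Gamma$ be the set of its subformulas, and let $\Omega_0$ be the finite set of intersections of $\Gamma$ with maximal consistent sets. Put $xR^iy$ iff every formula of the form $K_i\psi$ in $x$ is in $y$. Make a letter true at $x$ iff it belongs to $x$. As usual for S4, this is a knowledge structure, and for $K_i\psi\in\Gamma$,
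\begin{equation}\label{eq:truth}
K_i\psi\in x\quad\text{iff}\quad\psi\in y\text{ for all }y\text{ with }xR^iy.
\end{equation}

Consider any triple $(x,i,\psi)$ with $x\in\Omega_0$ and $A_i\psi\in\Gamma\setminus x$. Let $\chi_1,\dots,\chi_n$ list the formulas $\chi$ with $A_i\chi\in x$. These formulas and $\psi$ are epistemic, since $\varphi$ has depth at most one. If the conclusion of Lemma~\ref{lem:beth} held for them, then FL's principles for awareness and AK-4 would prove $\bigwedge_mA_i\chi_m\to A_i\psi$. This is impossible, as $x$ comes from a maximal consistent set. So there is a finite knowledge structure with two valuations which agree on each $\ev{\chi_m}$ and differ on $\ev\psi$.

For each triple, add to $\Omega_0$ two disjoint copies of this structure, one with each valuation, and with no accessibility between different components. Let $s_{x,i,\psi}$ exchange the two copies and fix all other states. These permutations preserve accessibility and generate an abelian group $W$, which fixes $\Omega_0$ pointwise. For $x\in\Omega_0$, let $W^i_x$ be generated by the permutations $s_{x,i,\psi}$ for that $x$ and $i$. For new states, let $W^i_x$ be trivial. Lemma~\ref{lem:orbit} gives a finite centered coherent model.

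Epistemic formulas are evaluated separately in each component. So $W^i_x$ preserves $\ev\chi$ if $A_i\chi\in x$, while $s_{x,i,\chi}$ fails to preserve $\ev\chi$ if $A_i\chi\in\Gamma\setminus x$. Together with \eqref{eq:truth}, this shows by induction that a member of $\Gamma$ is true at $x\in\Omega_0$ iff it belongs to $x$. Some $x$ omits $\varphi$, so (iii) fails.

To decide the conditions, search in parallel for a derivation and for a finite coherent countermodel.
\end{proof}

\section{Conclusion}

Explaining unawareness by symmetry commits one to much more than the closure principles which motivate it. For unnested ascriptions of awareness the additional commitment cannot be seen, and coherent models retain a simple, decidable theory. Once agents may be aware or unaware of facts about awareness, it is strong enough to encode arbitrary computations. These results leave intact FL's argument that standard state spaces can represent unawareness. They concern the price of securing closure by automorphisms. We have not settled whether one can avoid this price by imposing A-4 and AK-4 directly, that is, whether the logic of all partitional models validating those two principles is decidable.

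\appendix

\section{Proof of Lemma~\ref{lem:lean}}

\subsection{The Frame and Its Blocks}

Take four new \emph{blank} colors, one for each of the positions right, top, left and bottom. Let $T^+$ consist of all tiles obtained from a member of $T$ by replacing any number of its colors, possibly none, by the blanks for their positions. A blank never matches the facing color of a neighbor. So $T^+$ and $T$ have the same tilings of the plane. From now on labels are formed from $T^+$, and the grid is $\Z^2$.

For each label $\lambda$ and square $z$, define a \emph{spot labeling}. All squares receive the parities of $\lambda$, and $z$ receives $\lambda$. The image of $z$ under the generator of $Y_r$ receives the tile which retains $\side_r(\lambda)$ and is otherwise blank. These four images are distinct from each other and from $z$. All other squares receive the entirely blank tile. This labeling is admissible, since $\side_r$ is blank everywhere except possibly at $z$ and its image under $Y_r$, where it has the same value.

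Suppose $T$ tiles the plane. Form the frame of section~\ref{sec:grid} from all spot labelings and one alternating labeling, which exists by Lemma~\ref{lem:complete}. By Lemma~\ref{lem:grid}, $\varphi_{T^+}$ is true at $X_{0,0}$ under the intended valuation.

Call a wall or diagonal \emph{near} if its index $c$ has $|c|\leq1$, and call $X_{c,d}$ near if $|c|+|d|\leq1$. Call the other subgroups \emph{far}. Partition the states as follows.
\begin{itemize}
\item[] The squares form $4|T^+|$ blocks, one for each label.
\item[] Each of the $4+6+5=15$ near subgroups is a block by itself.
\item[] The far walls form two blocks, one of $V$'s and one of $H$'s.
\item[] The far diagonals form four blocks, according to their sign and the parity of their index.
\item[] The far crosses $X_{c,d}$ form three blocks, given by $c=0$, by $d=0$, and by $cd\neq0$.
\end{itemize}
There are 24 blocks of subgroups. Each letter is true on a union of blocks. For a square $x$, the relation $\sim_x$ is the identity. So if the partition is stable, its quotient is the required lean frame.

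It remains to show that for a far subgroup $x$, the relation $\sim_x$ depends only on the block of $x$. No orbit contains both a square and a subgroup, so we can treat the two kinds of blocks separately.

\subsection{Blocks of Squares}

Let $g$ be a nontrivial element of the far subgroup $x$. It differs from the identity and from the generators of $Y_1,\dots,Y_4$. Distinct affine maps agree at most on a line, and finitely many lines do not cover $\Z^2$. So there is a square $z$ such that $gz$ is neither $z$ nor one of its four images under these generators. The spot labelings at $z$ show that $\sim_x$ relates every label to the entirely blank label with the same parities.

On a spot labeling, $x$ leaves parities unchanged. On the alternating labeling, it changes them according to its action on $(\Z/2\Z)^2$. Thus two labels are related by $\sim_x$ iff their parities lie in one orbit of that action. The $V$'s change the first parity and the $H$'s the second. The diagonal $D^\pm_c$ sends $(\varepsilon,\eta)$ to $(\eta+c,\varepsilon+c)$, and crosses act trivially. In each case the action is determined by the block of $x$.

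\subsection{Blocks of Subgroups}

Conjugation by the generator of the group on the left has the following effect.
\[
\begin{array}{c|ccccc}
 & V_m & H_m & D^+_m & D^-_m & X_{m,n}\\ \hline
V_c & V_{2c-m} & H_m & D^-_{m+c} & D^+_{m-c} & X_{c-m,\,n}\\
H_c & V_m & H_{2c-m} & D^-_{c-m} & D^+_{c-m} & X_{m,\,c-n}\\
D^+_c & H_{m+2c} & V_{m-2c} & D^+_{2c-m} & D^-_m & X_{n-c,\,m+c}
\end{array}
\]
The first two rows, with $2c$ and $2d$ in place of $c$, also describe the two generators of $X_{c,d}$. The eight members of $W$ which fix the origin permute the blocks of subgroups. So it suffices to consider the four cases below. In each we list the classes of $\sim_x$, describing a class by the subgroups it contains. Diagonals are called even or odd according to their index.

\emph{Case 1: $x=V_c$ with $|c|\geq3$.} Every near subgroup other than $H_{\pm1}$ is sent to a far one, and each $X_{0,n}$ is sent to $X_{c,n}$. The classes are: all $V$'s; each block of $H$'s by itself; the even $D^+$'s with the odd $D^-$'s; the odd $D^+$'s with the even $D^-$'s; the crosses with second index 0; and the other crosses.

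\emph{Case 2: $x=D^+_c$ with $|c|\geq2$.} Every near wall and every near $D^+$ is sent to a far subgroup. Every block of crosses has a member whose image has both indices nonzero. The classes are: all walls; the even $D^+$'s; the odd $D^+$'s; each block of $D^-$'s by itself; and all crosses.

For the remaining two cases, we first note that under a far cross $X_{c,d}$, the orbit of any near diagonal contains a far one. The orbit of $D^+_m$ contains
\[
D^-_{m+2c},\qquad D^-_{2d-m},\qquad D^+_{2d-2c-m}.
\]
Suppose $|m|\leq1$ and the first two of these are near. Then $|c|,|d|\leq1$, and so $|c|=|d|=1$, as the cross is far. This forces $m=d=-c$. The third is then $D^+_{3m}$ with $|m|=1$, which is far. The claim for $D^-_m$ follows by changing the sign of the first coordinate. Since crosses preserve the parity of a diagonal and their generators change its sign, the diagonals fall into exactly two classes, the even and the odd ones.

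\emph{Case 3: $x=X_{c,d}$ with $cd\neq0$.} The orbit of every wall contains a far wall of the same direction. The orbit of every cross contains one with both indices nonzero. The classes are: all $V$'s; all $H$'s; the even diagonals; the odd diagonals; and all crosses.

\emph{Case 4: $x=X_{c,0}$ with $|c|\geq2$.} The first generator sends near $V$'s and near crosses to far ones, and sends $X_{0,n}$ to $X_{2c,n}$. The second sends $H_m$ to $H_{-m}$ and $X_{m,n}$ to $X_{m,-n}$. The classes are: all $V$'s; $H_1$ with $H_{-1}$; the far $H$'s; the even diagonals; the odd diagonals; the crosses with second index 0; and the other crosses.

Within each case, the list does not depend on $c$ or $d$. So the partition is stable. \qed

\end{document}
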